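# Can an experiment tell us when to withhold AI recommendations?

Claude

*Autonomous unpublished manuscript*

### Policy evaluation when decision-makers learn from silence

**Abstract.** Experiments that randomize access to AI recommendations are used to decide which cases should receive them. If the resulting rule depends on the AI's output, however, withholding a recommendation conveys information that it did not convey in the experiment. We ask which of these rules the experiment can *certify*, meaning that they beat both always and never providing AI for every Bayesian decision-maker who could have generated the data. We derive sharp bounds on the risk of any such rule and characterize the certifiable rules exactly. No deterministic rule can be certified. A randomized rule can be certified for some data if and only if it shows one output with probability below one and all other outputs with a common, smaller probability. The favored output must be one whose provision the experiment finds *harmful*. Hence no rule both looks like an improvement in the experiment and is guaranteed to be one. Finally, we show that an ordering assumption restores the usual analysis for monotone rules, in a direction that the experiment identifies.

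## 1 Introduction

Courts, hospitals, and lenders increasingly show algorithmic recommendations to people who keep the final say. Ben-Michael et al. (2024) evaluate this practice by randomizing the provision of recommendations across cases. Their design identifies the effect of provision on classification risk, even though the relevant outcome is seen only for released cases. They also propose to learn a provision policy by estimating this effect for each kind of case and providing AI where it helps. The policy may depend on the AI's own output. In their bail application, the learned rule displays a risk assessment only when its scores are high.

Such a rule changes what it means to receive no recommendation. In the experiment, a missing report reflects a coin flip. After deployment, it tells the judge that the scores were not high. The control arm records the response to the first kind of silence, while the value of the rule depends on the response to the second. We ask what the experiment can still guarantee.

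We study this question under assumptions favorable to the analyst. The judge has correct beliefs, updates by Bayes' rule, and has the same preferences and private information before and after deployment. The judge may disagree with the policymaker about the cost of a false positive, which is what makes withholding useful. The private information is unknown and is restricted only by the data.

Our main finding is that the experiment can certify only one kind of policy, which we call a *flag lottery*. It singles out one output and shows it more often than the others, but not always. Moreover, it must single out an output that the usual analysis would withhold. It follows that an analyst who is unsure whether the judge will learn from silence can do no better, in the worst case, than to always or never provide AI. We also give an assumption under which the usual analysis remains safe.

### 1.1 An example

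A judge forms one of two equally likely impressions of an arrestee. Independently, an AI issues one of three equally likely reports. The table gives the probability of misconduct upon release.

| | Report 1 | Report 2 | Report 3 |
|---|---|---|---|
| Favorable impression | 0 | 0.2 | 0.4 |
| Unfavorable impression | 0.2 | 0.6 | 0.7 |

The judge detains when this probability, given what she knows, exceeds $1/4$. The policymaker cares about the misclassification rate, which is $0.350$ without AI and $0.283$ with AI.

An experiment would find that showing report 1 helps, showing report 2 has no effect, and showing report 3 hurts. It would therefore favor showing only report 1, with a predicted rate of $0.250$. Under that rule, however, a judge with a favorable impression and no report assesses the risk at $0.3$ and detains. The actual rate is $0.383$, which is worse than in either arm.

### 1.2 Related literature

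Noti and Chen (2023), Ben-Michael et al. (2024), and Giacchetta et al. (2026) learn from data when to give decision support. Our results concern such rules when they depend on something the human does not otherwise see.

That silence is informative is a classical idea (Milgrom, 1981). Experiments have examined how people react when an AI defers or abstains (Bondi et al., 2022; Wolczynski et al., 2026). Xu (2024) designs advice for a misaligned, privately informed decision-maker within a specified model of her information. McLaughlin and Spiess (2024) and Agarwal et al. (2025) extrapolate across forms of advice using, respectively, compliance assumptions and a sufficient-statistic assumption. We instead determine what a two-arm experiment implies when private information is unrestricted.

Closest to our question is work on robust persuasion. Hu and Weng (2021) and Dworczak and Pavan (2022) show that full disclosure is worst-case optimal when the receiver may have arbitrary additional information, because she might already know the state. That argument is unavailable here. An experiment in which AI changes decisions rules out a judge who already knows the report, and it may show that full disclosure is worse than none. We establish how much of the conclusion survives these data restrictions, and we find the exception.

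Our bounds build on the revealed-preference programs of Bergemann et al. (2022) and Rambachan (2024). A direct program of that kind has variables for each of exponentially many plans of response to the report. Its weak inequalities also let ties be resolved differently in each situation, which would hide the exception. Our program has polynomial size and is sharp for judges who are not indifferent in the experiment. The device of splitting beliefs into certain and indifferent parts comes from Kamenica and Gentzkow (2011). The monotone rules of Section 4.3 resemble the censorship policies of Kolotilin et al. (2022).

## 2 The Evaluation Framework

We first describe the design and the judge, and then define the risk of a deployed policy.

### 2.1 Design and assumptions

We work within a stratum of covariates observed by both the judge and the analyst, and omit them from the notation. Let $A\in\{1,\dots,k\}$, with $k\ge2$, be the AI's *report*, which is computed for every case. Let $Z=1$ indicate that it is shown. Let $D(z)$ be the decision under $Z=z$, where $1$ means detention and $0$ means release. Write $Y\in\{0,1\}$ for the baseline potential outcome, misconduct upon release, and $S$ for the judge's private information.

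**Assumption 1 (Single-blinded experiment).** *Provision does not affect $Y$. The assignment $Z$ is independent of $(S,A,Y)$, with $0<\Pr(Z=1)<1$. The analyst observes $Z$, $A$, and $D(Z)$, and observes $Y$ when $D(Z)=0$.*

The experiment thus identifies $\Pr(A=a)$ and the true and false negative proportions
$$t_z(a)=\Pr\{A=a,Y=0,D(z)=0\},\qquad f_z(a)=\Pr\{A=a,Y=1,D(z)=0\}.$$

The judge assigns loss $1$ to a false negative and $\lambda>0$ to a false positive. Her gain from release is $V=\lambda(1-Y)-Y$. Define her *stake vector* $v(S)\in\mathbb R^k$ by
$$v_a(S)=\mathbb E[V\,1\{A=a\}\mid S].$$
Below, $\mathbf 1$ is the vector of ones and $e_a$ is the $a$th unit vector.

**Assumption 2 (Bayesian judge).** *The decisions are*
$$D(0)=1\{\mathbf 1\cdot v(S)<0\},\qquad D(1)=1\{v_A(S)<0\},\tag{1}$$
*and both $\mathbf 1\cdot v(S)$ and $v_A(S)$ are nonzero almost surely.*

By a *judge* we mean a distribution of $(S,A,Y)$ that satisfies Assumption 2. A judge is *compatible* if she generates the identified quantities above. The next assumption concerns only the true judge.

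**Assumption 3 (Positivity).** *Each of the $8k$ values of $(A,Y,D(0),D(1))$ has positive probability.*

### 2.2 The risk of a provision policy

The policymaker assigns loss $1$ to a false negative and $\ell>0$ to a false positive. With $g(y)=\ell(1-y)-y$, the classification risk of a decision $D^*$ is $\mathbb E[Y]+\mathbb E[D^*g(Y)]$. As Ben-Michael et al. (2024) show, the effect of provision on this risk is identified. It equals $\beta=\sum_a\beta(a)$, where
$$\beta(a)=\mathbb E[1\{A=a\}\{D(1)-D(0)\}g(Y)]=f_1(a)-f_0(a)-\ell\{t_1(a)-t_0(a)\}.$$
A positive $\beta(a)$ means that showing report $a$ was harmful in the experiment.

A *provision policy* $\pi\in[0,1]^k$ shows report $a$ with probability $\pi(a)$. Write $\sigma=\mathbf 1-\pi$ for the probabilities of silence. The usual *plug-in* criterion is
$$B(\pi)=\sum_a\pi(a)\beta(a).$$

A judge who knows the policy still chooses $D(1)$ when shown the report. Under silence, Bayes' rule gives
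$$D^\pi=1\{\sigma\cdot v(S)<0\}.\tag{2}$$
The risk of the deployed policy, minus that of the human-alone system, is therefore
$$\begin{aligned}\Delta(\pi)&=B(\pi)+\mathbb E[\sigma(A)\{D^\pi-D(0)\}g(Y)]\\&=\beta+\mathbb E[\sigma(A)\{D^\pi-D(1)\}g(Y)].\end{aligned}\tag{3}$$

Let $U(\pi)$ be the supremum of $\Delta(\pi)$ over compatible judges. Never and always providing AI give $0$ and $\beta$, respectively. We call $\pi$ *certified* if $U(\pi)<\min\{0,\beta\}$.

### 2.3 Discussion

The plug-in criterion is exact when $D^\pi=D(0)$. This covers constant policies, and hence policies that vary only with covariates the judge sees. It also covers a judge who ignores the meaning of silence. Our concern is the remaining case.

We take $\lambda$ as given. Allowing other values of $\lambda$, or adding non-Bayesian judges to the model, can only increase $U(\pi)$, so our lower bounds on $U(\pi)$ remain valid. If $\lambda=\ell$, always providing AI is optimal, because $D(1)$ minimizes the policymaker's expected loss given $(S,A)$.

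## 3 Partial Identification

In this section, we bound the risk of an arbitrary policy and then examine deterministic policies. All proofs are in the appendix.

### 3.1 Sharp bounds

Any judge's caseload can be split into two parts. On the *decisive* part, her assisted decision is always correct. On the *neutral* part, the odds of misconduct equal her threshold $\lambda$. Arbitrarily weak evidence can sway her on neutral cases, whereas the policymaker cares how they are decided.

Fix a nonconstant $\pi$. A *table* is a nonnegative array $q(a,y,d_0,d_1,d_*)$ indexed by the values of $(A,Y,D(0),D(1),D^\pi)$. We use two families of tables.

* **Neutral tables.** Take any $(a,d_0,d_1,d_*)$ for which some $u\in\mathbb R^k$ satisfies
$$(-1)^{d_0}\,\mathbf 1\cdot u>0,\qquad(-1)^{d_1}u_a>0,\qquad(-1)^{d_*}\sigma\cdot u>0.\tag{4}$$
Put mass $1$ on $(a,0,d_0,d_1,d_*)$ and mass $\lambda$ on $(a,1,d_0,d_1,d_*)$.

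* **Decisive tables.** Take any $(d_0,d_*)$, any closed orthant $O$, and a generator $v$ of any extreme ray of
$$\{v\in O:\ (-1)^{d_0}\,\mathbf 1\cdot v\ge0,\ \ (-1)^{d_*}\sigma\cdot v\ge0\}.\tag{5}$$
For every $a$, put mass $v_a^+/\lambda$ on $(a,0,d_0,0,d_*)$ and mass $v_a^-$ on $(a,1,d_0,1,d_*)$.

Here $x^+$ and $x^-$ denote positive and negative parts. An extreme ray of (5) has $k-1$ linearly independent active constraints, and hence at most three nonzero coordinates. Up to scale, there are therefore only $O(k^3)$ tables in the two families.

**Theorem 1 (Sharp bounds on the risk of a deployed policy).** *Suppose Assumptions 1–3 hold and $\pi$ is nonconstant. Let $\mathcal Q$ be the set of nonnegative combinations of neutral and decisive tables that reproduce $\Pr(A=a)$, $t_z(a)$, and $f_z(a)$ for all $a$ and $z$. The closure of the identified set of $\Delta(\pi)$ is*
$$\Big\{\beta+\sum_{a,y,d_0,d_1,d_*}\sigma(a)(d_*-d_1)\,g(y)\,q(a,y,d_0,d_1,d_*):\ q\in\mathcal Q\Big\}.$$

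In particular, $U(\pi)$ is the value of a linear program with $O(k^3)$ variables and $5k$ equality constraints. An empty $\mathcal Q$ refutes Assumption 2 at the chosen $\lambda$.

### 3.2 Deterministic policies

A deterministic policy that hides exactly one report is equivalent to always providing AI, since silence reveals that report. With a binary recommendation, this accounts for every nonconstant deterministic policy. One might hope to do better by hiding several reports together. The next theorem shows that the experiment can never establish this.

**Theorem 2 (An indistinguishable judge).** *Suppose Assumptions 1–3 hold and $\lambda\ne\ell$. There is a judge with the same distribution of $(A,Y,D(0),D(1))$ as the true judge for whom*
$$\Delta(\pi)>\beta$$
*simultaneously for all deterministic $\pi$ that show at least one report and hide at least two.*

The difficulty is not caused by selective labels. It would remain if the analyst saw the outcome and both decisions for every case. Because one judge defeats all these policies at once, choosing among them with more data does not help.

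The conclusion also applies to coarsening a report, for example into "high" and "low." Announcing that $A\in E$ is equivalent to silence under the policy that hides exactly $E$. Summing over blocks shows that, for the judge in Theorem 2, every partition strictly between no disclosure and full disclosure is worse than full disclosure.

## 4 Policy Learning

We now allow randomized policies and seek the smallest worst-case risk.

### 4.1 Which policies can be certified

Say that $\pi$ *flags* report $a$ if it is constant on the other reports and strictly larger at $a$. If also $\pi(a)<1$, call it a *flag lottery*.

**Theorem 3 (Only flag lotteries can be certified).** *Suppose Assumptions 1–3 hold and $\pi$ is nonconstant.*

*(a) If $\pi$ flags no report, then $U(\pi)\ge\beta$.*

*(b) If $\pi$ flags report $a$, then $U(\pi)\ge\beta-\{1-\pi(a)\}\beta(a)$.*

*(c) If $\lambda<\ell$ and $\pi$ is not constant on any set of $k-1$ reports, then*
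$$U(\pi)\ge\beta+(\ell/\lambda-1)\sum_a\sigma(a)f_1(a).$$

*In particular, every certified policy is a flag lottery whose flagged report satisfies $\beta(a)>0$.*

The exception reflects a sure-thing principle. Consider a judge who releases without AI but would detain after seeing report $a$. If silence only makes $a$ less likely, leaving the relative odds of the other reports unchanged, she must still release. Under any other change in the odds, she might not. Thus the harm that is certain to be avoided is the harm from the flagged report, on the occasions when it is withheld.

**Corollary 1 (Apparent and guaranteed improvements never coincide).** *Under Assumptions 1–3, every policy $\pi$ satisfies*
$$\max\{B(\pi),\,U(\pi)\}\ge\min\{0,\beta\}.$$

The left side is the worst-case risk when the judge may either ignore silence or interpret it correctly. Under that uncertainty, the better of the two experimental arms is exactly minimax within each stratum.

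### 4.2 The guarantee of a flag lottery

We next show that the exception in Theorem 3 is real. Define the identified quantity
$$\underline v(a)=(1+\lambda)\max_z t_z(a)-\Pr(A=a)-\lambda t_0(a)+f_0(a),$$
which is a lower bound on $\mathbb E[V\,1\{A=a,D(0)=1\}]$.

**Theorem 4 (Every flag lottery can be certified).** *Suppose Assumptions 1 and 2 hold.*

*(a) Let $\kappa=\ell/\lambda>1$ and $\pi=p\,e_a$ with $0<p<1$. Then*
$$U(\pi)\le p\beta(a)+(\kappa-1)\Big\{f_1(a)+\sum_{j\ne a}f_0(j)\Big\}-\Big(1+\frac{\kappa-1}{p}\Big)\Big\{\sum_j\sigma(j)\underline v(j)\Big\}^+.$$

*(b) For every $k\ge2$, every $\lambda\ne\ell$, and every flag lottery $\pi$, there is a true judge satisfying Assumption 3 for whom $\pi$ is certified.*

The last term in (a) is a gain from inference. When it is nonzero, the data show that silence must persuade the judge to release some people whom she would otherwise detain.

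For $\lambda\neq\ell$, Theorems 3 and 4 together show that a policy can be certified for some data if and only if it is a flag lottery. They also simplify the minimax problem. By (2) and (3), multiplying $\sigma$ by $c>0$ multiplies $\Delta(\pi)-\beta$ by $c$. A certified lottery can therefore only improve if the unflagged reports are never shown, and
$$\inf_\pi U(\pi)=\min\Big\{0,\ \beta,\ \inf_{a:\,\beta(a)>0}\ \inf_{0<p<1}U(p\,e_a)\Big\}.$$
The search over $[0,1]^k$ reduces to at most $k$ one-dimensional searches, with $U$ computed from Theorem 1.

### 4.3 Learning when reports are ordered

The preceding results allow a report to be reassuring in one case and alarming in another, in any pattern. For a single risk score, an analyst may be willing to restrict these patterns.

**Assumption 4 (Ordered reports).** *Almost surely, there are no reports $a<a'$ with $v_a(S)<0<v_{a'}(S)$.*

In words, a judge who would detain at one score would not release at a higher one. This excludes $(A,D(0),D(1))=(1,0,1)$ and $(k,1,0)$, so here we require Assumption 3 only for the remaining values. Let $U^{\rm ord}(\pi)$ be the worst-case risk over compatible judges who satisfy Assumption 4.

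**Theorem 5 (Monotone policies under ordered reports).** *Suppose Assumptions 1–4 hold in this sense and $\lambda\le\ell$.*

*(a) Every nondecreasing $\pi$ satisfies $U^{\rm ord}(\pi)\le B(\pi)$.*

*(b) For every $\pi$, there is a nondecreasing $\pi'$ with $U^{\rm ord}(\pi')\le U^{\rm ord}(\pi)$.*

*If $\lambda\ge\ell$, both statements hold with "nonincreasing" in place of "nondecreasing."*

A judge who is harsher than the policymaker should thus be shown the high scores, so that silence is good news. The plug-in criterion is then conservative, and the restriction to monotone policies costs nothing in the worst case. The direction matters: the example in Section 1.1 satisfies Assumption 4 and uses a policy that is monotone the wrong way. The experiment reveals the right direction whenever withholding appears useful.

**Proposition 1 (Identification of the direction).** *Under Assumptions 1 and 2, if $\beta(a)>0$ for some $a$, then $\lambda-\ell$ is nonzero and has the sign of $t_1(a)-t_0(a)$.*

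Since $B$ is linear, its minimum over monotone policies is attained at a threshold rule. Let $\hat\pi$ minimize an estimate $\hat B$ over the threshold rules of the correct direction. Then Theorem 5(a) gives
$$\Delta(\hat\pi)\le B(\hat\pi)\le\min_\pi B(\pi)+2\max_\pi|\hat B(\pi)-B(\pi)|,$$
where $\pi$ ranges over those rules. The usual guarantees for empirical risk minimization therefore carry over to deployment.

## 5 Illustrations

### 5.1 A policy that looks harmful is guaranteed to help

Consider a hypothetical experiment with two reports and $\ell=1$.

| $a$ | $\Pr(A=a)$ | $t_0(a)$ | $f_0(a)$ | $t_1(a)$ | $f_1(a)$ | $\beta(a)$ |
|---|---|---|---|---|---|---|
| 1 | 0.40 | 0.13 | 0 | 0.40 | 0 | −0.27 |
| 2 | 0.60 | 0.35 | 0.15 | 0 | 0 | 0.20 |

These data are generated by a judge with $\lambda=1/3$ and two values of $S$. The first value covers the cases released without AI. The second has mass $0.27$ on $(A,Y)=(1,0)$ and $0.10$ on $(2,1)$.

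Always providing AI changes the misclassification rate by $\beta=-0.07$. The plug-in criterion recommends showing only report 1 and predicts $-0.27$. For every compatible judge, that rule delivers only $-0.07$.

Now consider showing report 2 half of the time and never showing report 1. The plug-in criterion predicts a harm of $0.10$. Yet Theorem 4(a), which does not require positivity, gives
$$U(\pi)\le 0.1/\lambda+0.27\lambda-0.49,$$
which is $-0.10$ at $\lambda=1/3$. The analyst need not know $\lambda$. Optimality of the unaided decisions implies $0.48\lambda\ge0.15$ and $0.27\lambda\le0.10$, and the bound is below $-0.085$ throughout this range. The lottery is therefore certain to beat both arms.

### 5.2 Implications for the bail experiment

Ben-Michael et al. (2024) report a deterministic rule, based on three risk scores, with an estimated reduction of about $0.01$ in the misclassification rate. If Assumptions 1–3 describe that setting, the experiment cannot certify this rule at any sample size. Their policy class is monotone in each score, but Theorem 5 requires a single ordering of the reports and so does not apply automatically. We have not reanalyzed their data or tested Assumption 2 on them.

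## 6 Concluding Remarks

We have characterized what an experiment on AI provision can guarantee when a Bayesian decision-maker learns from the absence of advice. Rules based on information that she already has can be evaluated as usual. Among rules based on the AI's report, only flag lotteries can be certified, and these run against the plug-in estimates. With ordered reports, suitably directed threshold rules are safe.

Two questions remain open. First, the judges who attain our lower bounds face many cases near their threshold, and limiting the number of such cases would narrow the bounds. Second, an experiment could add arms that announce and run candidate policies. It would be useful to know how few such arms suffice to find a nearly optimal rule.

---

# Supplementary Appendix

## S1 Useful Lemmas

A *type* is a nonnegative array $\mu(a,y)$. Its stake vector is $v_a=\lambda\mu(a,0)-\mu(a,1)$, and it decides according to (1) and (2). A finite list of types with total mass one defines a distribution of $(S,A,Y)$ in which $S$ names the type. The *law* of a list is the resulting distribution of $(A,Y,D(0),D(1))$. We write $q^0$ for the true law.

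For $u\in\mathbb R^k$, let $\mu^u$ be the type with $\mu^u(a,0)=u_a^+/\lambda$ and $\mu^u(a,1)=u_a^-$. Its stake is $u$. Let $\nu_a$ have mass $1$ at $(a,0)$ and $\lambda$ at $(a,1)$. Its stake is zero.

**Lemma S1 (Pooling and splitting).** *(a) Given finitely many policies, any judge can be replaced by a finite list of types without changing the joint distribution of $A$, $Y$, and all decisions. The replacement preserves Assumptions 2 and 4.*

*(b) A type $\mu$ with stake $v$ satisfies $\mu=\mu^v+\sum_an_a\nu_a$, where $n_a=\min\{\mu(a,0),\mu(a,1)/\lambda\}$.*

*Proof.* For (a), partition the values of $S$ by the signs (positive, zero, or negative) of all $v_a(S)$, of $\mathbf 1\cdot v(S)$, and of each $\sigma\cdot v(S)$. The stake of a cell is the integral of $v(S)$ over it, and so has the same signs. Part (b) follows by checking the cases $v_a\ge0$ and $v_a<0$. ∎

We call $\mu^v$ the *decisive piece* of $\mu$ and the nonzero $n_a\nu_a$ its *neutral pieces*.

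A *marked type* is a type $\mu$, with stake $v$, together with a vector $u\in\mathbb R^k$. We require $(\mathbf 1\cdot v,\mathbf 1\cdot u)\ne(0,0)$, and $(v_a,u_a)\ne(0,0)$ whenever $\mu$ has mass at $a$. Its decisions are defined to be those of the stake $v+\eta u$ for all sufficiently small $\eta>0$. The next lemma turns marked types into a judge.

**Lemma S2 (Realization).** *Suppose Assumption 3 holds. Take a finite list of marked types with total mass one and law $q$, finitely many policies, and $\tau\in(0,1)$. There is a judge with law $(1-\tau)q+\tau q^0$ whose $\Delta(\pi)$ is within $2\tau\max\{1,\ell\}$ of that of the marked list, for each of these policies.*

*In the setting of Section 4.3, the same holds with an ordered judge, provided each $v+\eta u$ satisfies Assumption 4 for small $\eta$.*

*Proof.* Replace each marked type by $\mu+\eta\mu^u$, whose stake is $v+\eta u$. For small $\eta$, these types have no ties in (1) and make the marked decisions. Their unnormalized law is $q+\eta w$ for a fixed array $w\ge0$.

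Pool the true judge using Lemma S1. For each cell where $w>0$, Assumption 3 supplies a true type with positive mass in that cell. Subtract $(1-\tau)\eta w/\tau$ from that mass. The true judge has no ties, so for small $\eta$ the affected masses stay positive and no sign in (1) changes.

Combine the first list, with weight $1-\tau$, and the reduced true list, with weight $\tau$. The resulting law is
$$(1-\tau)(q+\eta w)+\tau q^0-(1-\tau)\eta w=(1-\tau)q+\tau q^0.$$
Apart from mass $\tau$, this judge coincides with $1-\tau$ times the marked list. The integrand defining $\Delta(\pi)$ is bounded in absolute value by $\max\{1,\ell\}$, which gives the error bound.

In the ordered case, $w$ charges only permitted cells, and the subtraction preserves the signs of all stakes. ∎

**Lemma S3 (Sure-thing principle).** *Let $\pi$ be nonconstant.*

*(a) If $\pi$ flags $a$, and $\mathbf 1\cdot u$ and $u_a$ have opposite strict signs, then $\sigma\cdot u$ has the strict sign of $\mathbf 1\cdot u$.*

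*(b) If $\pi$ does not flag $a$, then some $u$ satisfies $\mathbf 1\cdot u>0$, $u_a<0$, and $\sigma\cdot u<0$.*

*Proof.* The policy flags $a$ exactly when $\sigma=c\mathbf 1-\alpha e_a$ with $c,\alpha>0$. This gives (a).

For (b), we use Gordan's theorem: for finitely many vectors, either some $u$ has positive inner product with all of them, or a nontrivial nonnegative combination of them is zero. If no $u$ exists, then $\alpha_1\mathbf 1-\alpha_2e_a-\alpha_3\sigma=0$ for some nonzero $(\alpha_1,\alpha_2,\alpha_3)\ge0$. Since $k\ge2$, we have $\alpha_3>0$. Since $\sigma$ is nonconstant, $\alpha_2>0$. Hence $\pi$ flags $a$. ∎

**Lemma S4 (Splitting the true judge).** *Pool and split the true judge. Mark each decisive piece with $u=0$. Mark each neutral piece $n_a\nu_a$ with any $u$ satisfying the first two inequalities of (4), where $d_0$ and $d_1$ are the decisions of its parent type at report $a$. Then:*

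*(a) The marked list has law $q^0$.*

*(b) Each decisive piece makes a nonnegative contribution to $\Delta(\pi)-\beta$ at every report. A neutral piece with silent decision $d_*$ contributes $n_a\sigma(a)(d_*-d_1)(\ell-\lambda)$.*

*(c) The weights of the neutral pieces at $a$ with decisions $(d_0,0)$ sum to $q^0(a,1,d_0,0)/\lambda$.*

*Proof.* All pieces retain the experimental decisions of their parent, which gives (a). On a decisive piece $D(1)=Y$, so $\{D^\pi-D(1)\}g(Y)\ge0$. The integral of $g$ against $\nu_a$ is $\ell-\lambda$. Part (b) now follows from (3). For (c), $d_1=0$ means $v_a>0$, and then $n_a=\mu(a,1)/\lambda$. ∎

**Relabeling.** Replace $(Y,D,\lambda,\ell)$ by $(1-Y,1-D,1/\lambda,1/\ell)$ and reverse the order of the reports. This divides all risk differences by $\ell$, preserves Assumptions 2–4, and exchanges the cases $\lambda<\ell$ and $\lambda>\ell$. It also changes which decision reveals $Y$ and how ties in (2) are resolved. The proofs of Theorems 2, 3(a), 3(b), and 5 use neither feature, so in those proofs we assume $\lambda\le\ell$.

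## S2 Proofs

### S2.1 Proof of Theorem 1

Pool a compatible judge, and consider a type with stake $v$. If $n_a>0$, then $u=v+\eta\mathbf 1$ satisfies (4) for this type's decisions when $\eta$ is small. Indeed, there are no ties in (1), and a tie in (2) leads to release while $\sigma\cdot\mathbf 1>0$. Each neutral piece therefore contributes a multiple of a neutral table.

The vector $v$ lies in a cone of the form (5) with the type's own $(d_0,d_*)$. This cone is pointed, so $v$ is a nonnegative combination of its extreme rays. The map $u\mapsto\mu^u$ is linear on each orthant. Hence the decisive piece contributes a nonnegative combination of decisive tables. The judge's table thus lies in $\mathcal Q$, and (3) gives the stated expression for $\Delta(\pi)$.

Conversely, take an element of $\mathcal Q$. Represent each neutral table by a multiple of $\nu_a$, marked with a solution of (4). Represent each decisive table by a multiple of $\mu^v$, marked with a vector satisfying the first and third inequalities of (4). Such a vector exists because $\mathbf 1$ and $\sigma$ are linearly independent.

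These marked types make the decisions listed in their tables. Both their law and $q^0$ reproduce the observed quantities, so the judges given by Lemma S2 are compatible. Letting $\tau\to0$ shows that every stated value is in the closure of the identified set. Finally, $\mathcal Q$ is a polytope, so the set of stated values is closed. ∎

### S2.2 Proof of Theorem 2

Let $\lambda<\ell$. In Lemma S4, mark the neutral pieces at report $a$ as follows.

| $(d_0,d_1)$ | $u_a$ | $u_j$ for $j\ne a$ |
|---|---|---|
| $(0,0)$ | $1$ | $1$ |
| $(0,1)$ | $-(k-3/2)$ | $1$ |
| $(1,0)$ | $1$ | $-2$ |
| $(1,1)$ | $-1$ | $-1$ |

Each row satisfies the first two inequalities of (4). Suppose $\pi$ hides the set $E$, where $a\in E$ and $2\le|E|\le k-1$. In each of the last three rows, $\sum_{j\in E}u_j<0$, so $d_*=1$. In the first row, $d_*=0$. By Lemma S4, the marked list satisfies
$$\Delta(\pi)-\beta\ge(\ell/\lambda-1)\sum_{a\in E}q^0(a,1,1,0)>0.$$
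There are finitely many sets $E$. Lemma S2, with $q=q^0$ and small $\tau$, gives one judge for whom all these inequalities remain strict. ∎

### S2.3 Proof of Theorem 3 and Corollary 1

By Lemma S2, it suffices to choose marks in Lemma S4 for which the marked list satisfies each bound. Let $\lambda\le\ell$. Only neutral pieces with $d_1=1$ and $d_*=0$ can contribute negatively to $\Delta(\pi)-\beta$.

Mark the neutral pieces with $(d_0,d_1)=(1,1)$ by $-\mathbf 1$. At every report that $\pi$ does not flag, mark those with $(d_0,d_1)=(0,1)$ by the vector in Lemma S3(b). All these pieces have $d_*=1$ and contribute zero. Give the remaining pieces any marks allowed by Lemma S4. If no report is flagged, every contribution is nonnegative, which proves (a).

Suppose $\pi$ flags $a$. By Lemma S3(a), all mass at report $a$ with $D(0)\ne D(1)$ has $D^\pi=D(0)$, whether it is decisive or neutral. Its total contribution is
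$$\sigma(a)\,\mathbb E[1\{A=a\}\{D(0)-D(1)\}g(Y)]=-\sigma(a)\beta(a).$$
All other contributions are nonnegative, which proves (b).

Under the condition in (c), the vectors $\mathbf 1$, $e_a$, and $\sigma$ are linearly independent for every $a$. We can therefore mark every neutral piece so that $d_*=1$. By Lemma S4(c), the pieces at $a$ with $d_1=0$ have total weight $f_1(a)/\lambda$, which gives (c).

A constant policy $\pi=c\mathbf 1$ has $U(\pi)=B(\pi)=c\beta\ge\min\{0,\beta\}$. Together with (a) and (b), this proves the final claim of the theorem.

For the corollary, the only remaining case is a policy that flags a report with $\beta(a)>0$. If $c$ is its value on the other reports, then
$$B(\pi)=c\beta+\{\pi(a)-c\}\beta(a)>c\beta\ge\min\{0,\beta\}.\qquad∎$$

### S2.4 Proof of Theorem 4

We write $\mathbb E[W;F]$ for $\mathbb E[W1_F]$.

**Part (a).** Take any compatible judge, and define the events
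$$F=\{D(0)=0,D^\pi=1\},\qquad G=\{D(0)=1,D^\pi=0\}.$$
Both depend only on $S$. By (3),
$$\Delta(\pi)=B(\pi)+\mathbb E[\sigma(A)g(Y);F]-\mathbb E[\sigma(A)g(Y);G].\tag{S1}$$

On $F$, we have $\mathbf 1\cdot v>0\ge\sigma\cdot v=\mathbf 1\cdot v-pv_a$. Hence $v_a>0$, so $D(1)=0$ on $F\cap\{A=a\}$. Since $g(Y)=\kappa V+(\kappa-1)Y$ and $\mathbb E[\sigma(A)V;F]\le0$,
$$\mathbb E[\sigma(A)g(Y);F]\le(\kappa-1)\Pr(Y=1,F)\le(\kappa-1)\Big\{f_1(a)+\sum_{j\ne a}f_0(j)\Big\}.$$

Next, let $J=\mathbb E[\sigma(A)V;G]$. Because $\sigma\cdot v\ge0$ on $G$ and $\sigma\cdot v\le0$ on the rest of $\{D(0)=1\}$,
$$J\ge\big\{\mathbb E[\sigma(A)V;D(0)=1]\big\}^+.$$
Also $\mathbb E[V;G]\le0$, so
$$J=(1-p)\mathbb E[V;G]+p\,\mathbb E[V;G,A\ne a]\le p\lambda\,\mathbb E[\sigma(A)(1-Y);G].$$
Using $g(Y)=V+(\ell-\lambda)(1-Y)$, we obtain $\mathbb E[\sigma(A)g(Y);G]\ge\{1+(\kappa-1)/p\}J$. Substituting into (S1) yields
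$$\Delta(\pi)\le p\beta(a)+(\kappa-1)\Big\{f_1(a)+\sum_{j\ne a}f_0(j)\Big\}-\Big(1+\frac{\kappa-1}p\Big)\big\{\mathbb E[\sigma(A)V;D(0)=1]\big\}^+.\tag{S2}$$
Finally,
$$\mathbb E[V;A=j,D(0)=1]=(1+\lambda)\Pr(A=j,Y=0)-\Pr(A=j)-\{\lambda t_0(j)-f_0(j)\}\ge\underline v(j).$$

**Part (b).** First let $\lambda<\ell$ and $\pi=p\,e_a$. Choose $a'\ne a$, set $h=\kappa/(\ell-\lambda)$, and take $\gamma>0$. Define two types by the following masses.

| | $(a,0)$ | $(a,1)$ | $(a',0)$ |
|---|---|---|---|
| Type I | $h$ | $\lambda h+\gamma$ | $2\gamma/\lambda$ |
| Type II | $0$ | $1+\gamma$ | $1/\lambda$ |

Without AI, type I releases and type II detains. With AI, both detain at $a$ and release at $a'$.

To ensure Assumption 3, add the type $\gamma(\mu^u+\nu_j)$ for each $(j,d_0,d_1)$, where $u$ satisfies $(-1)^{d_0}\mathbf 1\cdot u>0$ and $(-1)^{d_1}u_j>0$. Normalizing the total mass rescales all quantities below by a common positive factor, which we omit.

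As $\gamma\to0$, we have $\beta(a)\to\kappa$, $\beta(a')\to-\kappa$, and $\beta\to0$. The middle term in part (a) tends to zero. Moreover, $\underline v(a)\to-1$, $\underline v(a')\to1$, and all other $\underline v(j)\to0$. The bound therefore tends to
$$p\kappa-\Big(1+\frac{\kappa-1}{p}\Big)p=-(1-p)(\kappa-1)<0.$$
Hence $\pi$ is certified for small $\gamma$. A general flag lottery has $\sigma=c(\mathbf 1-pe_a)$ with $0<c\le1$ and $0<p<1$. Then $U(\pi)-\beta=c\{U(pe_a)-\beta\}$, and the same conclusion follows.

If $\lambda>\ell$, relabel and use the same construction. Outcomes are now observed when $D=1$. Inequality (S2) still holds, since its proof used only weak inequalities for the silent decision. Its first and last terms are identified and have the limits above. For every compatible judge, its middle term is at most
$$(\kappa-1)\big[\Pr\{A=a,D(1)=0\}+\Pr\{A\ne a,D(0)=0\}\big],$$
which is identified and tends to zero. ∎

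### S2.5 Proof of Theorem 5

Let $\lambda\le\ell$, so that $g(Y)\ge V$.

**Part (a).** Here $\sigma$ is nonincreasing. Consider a value of $S$ with $\mathbf 1\cdot v>0$. Let $r$ be the first report with $v_r<0$, or $r=k$ if there is none. By Assumption 4, every term of $\sum_a\{\sigma(a)-\sigma(r)\}v_a$ is nonnegative. This gives the usual single-crossing inequality $\sigma\cdot v\ge\sigma(r)\,\mathbf 1\cdot v$.

If $\sigma(r)>0$, the judge therefore releases under silence. If $\sigma(r)=0$, silence arises only from reports below $r$, whose stakes are positive whenever they have positive probability. She again releases whenever silence is possible.

Thus the event $F$ contributes nothing to (S1), which holds for any policy. Also $\mathbb E[\sigma(A)g(Y);G]\ge\mathbb E[\sigma(A)V;G]\ge0$. Hence $\Delta(\pi)\le B(\pi)$.

**Part (b).** Suppose $\sigma$ is not nonincreasing. Let $m$ be the smallest report such that $\sigma(m)<\sigma(m')$ for some $m'>m$. Define $\sigma'(a)=\sigma(a)1\{a\le m\}$ and $\pi'=\mathbf 1-\sigma'$. Then $\pi'$ is nondecreasing.

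Take any compatible ordered judge, and pool her. We construct a marked list with the same law whose risk under $\pi$ is at least her risk under $\pi'$. Lemma S2 then gives the result.

From each type, remove the neutral pieces at reports $a>m$ with $v_a<0$. If the parent has $d_0=1$, mark them by $-\mathbf 1$. If it has $d_0=0$, use
$$u_m=1,\qquad u_{m'}=-(1-\gamma),\qquad u_j=\frac{\gamma}{2k}\,\operatorname{sign}(m-j)\quad\text{for all other }j.$$
For small $\gamma>0$, this vector satisfies Assumption 4 and has $\mathbf 1\cdot u>0$, $u_a<0$, and $\sigma\cdot u<0$. All removed pieces have $d_*=d_1=1$ and contribute zero to $\Delta(\pi)-\beta$. They also contribute zero to the original judge's $\Delta(\pi')-\beta$, because $\sigma'(a)=0$.

Mark the remainder of each type with $u=0$. Its stake is still $v$. Let $g_a$ be the integral of $g(Y)$ over its mass at report $a$, and write $\mathbf g=(g_a)$. Then $g_a\ge v_a$, with equality when $a>m$ and $v_a\le0$. The remainder's contribution to $\Delta(\pi)-\beta$ is
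$$\sum_a\sigma(a)\big(D^\pi-1\{v_a<0\}\big)g_a=\sum_{a:\,v_a>0}\sigma(a)g_a-(1-D^\pi)\,\sigma\cdot\mathbf g.\tag{S3}$$
The same formula, with $\pi'$ and $\sigma'$, gives the original type's contribution to $\Delta(\pi')-\beta$. We compare them in two cases.

* Suppose $v_a\ge0$ for all $a\le m$. The contribution under $\pi'$ is zero. Every $g_a$ has the sign of $v_a$, so the left side of (S3) is nonnegative under $\pi$.

* Suppose $v_a<0$ for some $a\le m$. Then $g_j=v_j\le0$ for all $j>m$. The first sum on the right of (S3) is therefore the same under both policies, while $\sigma\cdot v\le\sigma'\cdot v$ and $\sigma\cdot\mathbf g\le\sigma'\cdot\mathbf g$. If $D^{\pi'}=1$, then $D^\pi=1$ and the contributions agree. If $D^{\pi'}=0$, then $\sigma'\cdot\mathbf g\ge\sigma'\cdot v\ge0$, so $(1-D^\pi)\,\sigma\cdot\mathbf g\le\sigma'\cdot\mathbf g$.

In both cases, the contribution under $\pi$ is at least that under $\pi'$. ∎

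### S2.6 Proof of Proposition 1

The decision $D(1)$ minimizes $d\,\mathbb E[V\mid S,A]$ over $d\in\{0,1\}$. Therefore,
$$0\ge\mathbb E[1\{A=a\}\{D(1)-D(0)\}V]=f_1(a)-f_0(a)-\lambda\{t_1(a)-t_0(a)\}.$$
Subtracting this expression from $\beta(a)>0$ gives $(\lambda-\ell)\{t_1(a)-t_0(a)\}>0$. ∎
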